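# Asymptotic independence of convex test statistics for high-dimensional normal means

Claude

*Autonomous unpublished manuscript*

## Summary

Adaptive tests for high-dimensional means combine several statistics and are often calibrated through their asymptotic independence. This property has been verified for particular statistics under weak-dependence conditions. We give one criterion for arbitrary convex statistics of a normal vector, with no restriction on its dimension or covariance. Each statistic is assigned a matrix built from its covariances with linear and quadratic functions of the data. Suppose that one of two standardized statistics is noise stable, as polynomials of bounded degree are. Then the two are asymptotically independent if the trace of the product of their matrices tends to zero, and this condition is necessary when the stable statistic is even. We also determine when the Gaussian correlation inequality is asymptotically an equality, for a fixed number of symmetric convex sets with probabilities bounded away from zero, all but one of them noise stable. The results rest on a dimension-free theorem: two convex functions with nearly orthogonal second-order Hermite components have nearly orthogonal components of each fixed higher order.

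*Some key words:* Adaptive test; Gaussian correlation inequality; Hermite expansion; Noise stability; Sum-of-powers test.

## 1. Introduction

A test of a high-dimensional mean is usually sensitive to only some patterns of signal, so several tests are often combined. Xu et al. (2016) combined sums of powers of the sample mean differences with their maximum. Under mixing and eigenvalue conditions, they showed that the odd powers, the even powers and the maximum are asymptotically independent, which gives the combined $p$-value $1-(1-p_{\min})^3$. Many later procedures follow this plan, and each new statistic or dependence structure has needed its own proof of independence.

In this paper we ask what decides whether two tests are asymptotically independent. Convexity provides a natural setting. Even sums of powers, maxima, scan statistics, matrix norms and likelihood ratio statistics for cone alternatives are all convex in the data. Moreover, every admissible test of a specified normal mean with known covariance has a convex acceptance region (Birnbaum, 1955).

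For normal data, we show that linear and quadratic information suffices, provided that all but one of the tests are stable under small perturbations of the data. For symmetric convex acceptance regions of fixed level, the answer is simple to state. The tests are asymptotically independent if and only if the Hessians of their power functions at the null hypothesis, in whitened coordinates, are asymptotically orthogonal in pairs. We assume no additive structure, mixing condition, eigenvalue bound or limiting distribution.

The main step is a theorem about two arbitrary convex functions: near-orthogonality of their second-order Hermite components forces near-orthogonality at each higher order, uniformly in the dimension. The theorem is qualitative, and we obtain no useful rate. We do not treat nonnormal data or estimated variances.

## 2. Some existing results

Hsing (1995) proved asymptotic independence of the sum and the maximum of a strongly mixing stationary sequence. Xu et al. (2016) and He et al. (2021) treated sums of powers and related U-statistics. For normal vectors, Feng et al. (2022) replaced mixing by bounds on the eigenvalues and correlations, and Shi (2026) isolated the exceedance argument behind such results. These papers give sufficient conditions and use the special form of a maximum. Nourdin & Rosiński (2014) characterized asymptotic independence for variables lying in fixed Wiener chaoses, a class that excludes most convex statistics.

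A second line of work concerns correlation inequalities under the standard normal law. Hu (1997) showed that the covariance of two convex functions is at least that of their linear projections. Royen (2014) proved that

$$\mathrm{pr}(A\cap A')\ge \mathrm{pr}(A)\,\mathrm{pr}(A') \tag{1}$$

for convex sets symmetric about the origin. Exact equality in these two inequalities was studied by Hargé (2005) and Nakamura & Tsuji (2025), respectively, and corresponds to dependence on orthogonal subspaces. Approximate equality in high dimensions is different: the sum of squares and the maximum of the same independent variables are nearly independent.

The closest result is due to De et al. (2020). Let $A$ and $A'$ be symmetric convex sets, and let $w$ be the sum over coordinates $i$ of the products of the coefficients of $(x_i^2-1)/\surd2$ in the Hermite expansions of their indicators. They proved that, for a universal $c>0$,

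$$\mathrm{pr}(A\cap A')-\mathrm{pr}(A)\,\mathrm{pr}(A')\ge c\min\{w,\ w/\log^2(1/w)\}. \tag{2}$$

Thus second-order orthogonality is necessary for near-independence. We prove that it is sufficient when one of the sets is noise stable.

*Remark 1.* Symmetric convex sets resemble monotone Boolean functions, with second-order coefficients in the role of influences (De et al., 2021). In that analogy, Theorem 1 below corresponds to the two-function lemma of Talagrand (1996), taken to all orders. Its case $F=G$ corresponds to the noise sensitivity theorem of Benjamini et al. (1999). The Boolean proofs use nonnegative partial derivatives in a fixed basis. Remark 2 shows why nonnegative-definite Hessians cannot simply be substituted for them.

## 3. Main results

### 3·1. Test statistics

Consider two independent normal samples in $\mathbb R^p$ with arbitrary covariance matrices. Let $Z$ be the vector of sample mean differences, each divided by its standard deviation. Then

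$$Z=\theta+R^{1/2}\xi,\qquad \xi\sim N(0,I_p),$$

where $R$ is a correlation matrix, and the null hypothesis is $H_0:\theta=0$. The variance-weighted statistics of Xu et al. (2016) are, up to scale, $L(\gamma)=\sum_iZ_i^\gamma$ and $L(\infty)=\max_iZ_i^2$.

A convex function of $Z$ is a convex function of $\xi$, whatever $\theta$ and $R$ may be. We therefore write a statistic as $F=F(\xi)$, and call it even if $F(-x)=F(x)$. All objects, including $p$, may depend on an index $n$, and limits are taken as $n\to\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise inner product and norm of arrays, and $\|F\|_2^2=E(F^2)$. Let $H_k$ be the Hermite tensor of order $k$, so that $H_1(x)=x$ and $H_2(x)=xx^{\mathrm T}-I$. Put $T_k(F)=E\{F(\xi)H_k(\xi)\}$. This tensor is symmetric, equals $E(\nabla^kF)$ for sufficiently regular $F$, and satisfies

$$\mathrm{cov}(F,G)=\sum_{k\ge1}\langle T_k(F),T_k(G)\rangle/k!.$$

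Define

$$m_F=T_1(F),\qquad M_F=T_2(F),\qquad \Lambda_F=M_F+m_Fm_F^{\mathrm T}.$$

For a convex set $A$ of positive probability, define

$$\Lambda_A=I-\mathrm{cov}(\xi\mid\xi\in A)+E(\xi\mid\xi\in A)E(\xi\mid\xi\in A)^{\mathrm T}.$$

Convexity makes $M_F$, $\Lambda_F$ and $\Lambda_A$ nonnegative definite. If $A$ is a symmetric acceptance region, then $\mathrm{pr}(A)\Lambda_A$ is the Hessian at zero of the power function $u\mapsto\mathrm{pr}(u+\xi\notin A)$.

### 3·2. Asymptotic theory

THEOREM 1. *For each $k\ge2$ and $\epsilon>0$ there is $\delta>0$, depending only on $k$ and $\epsilon$, with the following property. In every dimension, if $F$ and $G$ are convex and have variances at most one, then*

$$\mathrm{tr}(M_FM_G)\le\delta\quad\Longrightarrow\quad|\langle T_k(F),T_k(G)\rangle|\le\epsilon .$$

Neither $M_F$ nor $M_G$ is required to be small. To pass from Theorem 1 to independence we use two conditions. Let $\xi_\rho=\rho\xi+(1-\rho^2)^{1/2}\zeta$, where $\zeta$ is an independent copy of $\xi$.

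*Condition 1* (Convexity). The statistic $F$ is convex and $\|F\|_2=O(1)$.

*Condition 2* (Stability). We have $\lim_{\rho\uparrow1}\limsup_nE[\{F(\xi)-F(\xi_\rho)\}^2]=0$.

Every standardized convex statistic satisfies Condition 1. When the variance is bounded, Condition 2 is equivalent to $\lim_{k\to\infty}\limsup_n\sum_{j>k}\|T_j(F)\|^2/j!=0$. It therefore holds for standardized polynomials of bounded degree, and whenever $E\|\nabla F\|^2=O(1)$. It also holds for indicators of sublevel sets of polynomials of bounded degree (Kane, 2011). A fixed Lipschitz function of finitely many stable statistics is stable.

Two tight sequences of random vectors $F$ and $G$ are called asymptotically independent if $\mathrm{cov}\{\phi(F),\psi(G)\}\to0$ for all bounded continuous $\phi$ and $\psi$.

THEOREM 2. *Let $F=(F_1,\ldots,F_r)$ and $G=(G_1,\ldots,G_s)$, with $r$ and $s$ fixed. Suppose that all components satisfy Condition 1 and that each $F_i$ satisfies Condition 2.*

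(i) *If $\mathrm{tr}(\Lambda_{F_i}\Lambda_{G_j})\to0$ for all $i$ and $j$, then $F$ and $G$ are asymptotically independent.*

(ii) *If $\|m_{F_i}\|\to0$ for all $i$, in particular if each $F_i$ is even, then the converse holds.*

Repeated use of (i) shows that pairwise trace conditions give mutual asymptotic independence, provided that at most one statistic is unstable. The next result concerns individual acceptance regions and involves no standardization.

THEOREM 3. *Let $r$ be fixed and let $A_1,\ldots,A_r$ be convex sets with probabilities bounded away from zero. Suppose that the indicators of $A_2,\ldots,A_r$ satisfy Condition 2. If $\mathrm{tr}(\Lambda_{A_i}\Lambda_{A_j})\to0$ for all $i\ne j$, then*

$$\mathrm{pr}(A_1\cap\cdots\cap A_r)-\prod_{i=1}^r\mathrm{pr}(A_i)\to0 .$$

*If the sets are symmetric about the origin, the converse holds.*

*Remark 2.* Stability cannot be omitted from Theorem 2. If $F=G$ is the standardized version of $\max_i|\xi_i|$, then $\mathrm{tr}(\Lambda_F^2)=O(p^{-1}\log^2p)$. Convexity is needed for both statistics, as is seen from $p^{-1/2}\sum(\xi_i^4-3)$ and $p^{-1/2}\sum(\xi_i^4-6\xi_i^2+3)$.

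Theorem 1 also has no analogue for general nonnegative-definite matrix functions in place of Hessians. For $D(x)=xx^{\mathrm T}/p$, we have $\|E\{D(\xi)\}\|\to0$ as $p\to\infty$, but $E[\mathrm{tr}\{D(\xi)D(\xi_\rho)\}]\to\rho^2$. Our proof uses the symmetry of third and higher derivatives throughout.

### 3·3. Consequences for adaptive tests

Suppose that $r$ tests of exact level $\alpha\in(0,1)$ have symmetric convex acceptance regions, all but one of them stable. By (1), rejecting when the smallest $p$-value is at most $\alpha$ has size at most $1-(1-\alpha)^r$. Theorem 3 says that this bound is asymptotically exact if and only if the pairwise traces tend to zero.

For questions of independence, a stable even convex statistic can always be replaced by a single quadratic form.

COROLLARY 1. *Let $F$ be even, have unit variance and satisfy Conditions 1 and 2. Then $\liminf\|M_F\|>0$. A statistic satisfying Condition 1 is asymptotically independent of $F$ if and only if it is asymptotically independent of $\xi^{\mathrm T}M_F\xi-\mathrm{tr}\,M_F$.*

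Under $H_0$ and for fixed even $\gamma$, the matrix $M_{L(\gamma)}$ is a multiple of $R$. Hence, for every $R$, the standardized even sums of powers are asymptotically independent of exactly the same convex statistics.

Additivity plays no part in this. Suppose that $H_0$ holds, that $R=I$ and that $Z$ is arranged as a matrix. For a fixed positive integer $\gamma$, the statistic $\mathrm{tr}\{(ZZ^{\mathrm T})^\gamma\}$ is a convex polynomial whose matrix is a multiple of $I$, by invariance. It is therefore asymptotically independent of the same convex statistics as $L(2)$.

*Remark 3.* Theorem 2(i) needs no symmetry, so it applies under alternatives and to one-sided tests. For example, let $F$ be the squared length of the projection of $\xi$ onto a nonzero closed convex cone, which is the likelihood ratio statistic for that cone. It is convex and $\|\nabla F\|^2=4F$. Its null law is a mixture of chi-squared laws, so $\mathrm{var}(F)\ge2E(F)$. Its standardized version thus satisfies Conditions 1 and 2 for every such cone.

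## Supplementary material

### S1. Inequalities for the third Hermite tensor

Write $P_\rho F(x)=E\{F(\xi_\rho)\mid\xi=x\}$. If $F$ is convex and square integrable and $\rho<1$, then $P_\rho F$ is smooth and convex, its derivatives are square integrable, and $T_k(P_\rho F)=\rho^kT_k(F)$. We often use $\|T_k(F)\|^2\le k!\,\|F\|_2^2$. Inequalities between symmetric matrices refer to the nonnegative-definite order. Constants $C$ and $C_q$ never depend on the dimension.

In this section $F$ is convex and square integrable, $\Pi$ is an orthogonal projection, and $\nu$ is a positive-definite matrix. Entries are taken in an eigenbasis of $\nu$, whose eigenvalues are $\nu_i$. For a tensor $V$, we write $\Pi_{(i)}V$ for the result of applying $\Pi$ to its $i$th index. Since $T_k(F)$ is symmetric, the order of the indices of a tensor paired with it is immaterial.

LEMMA S1. *Let $V$ have indices $(a,s,l_1,\ldots,l_r)$, where $r\ge1$, and let $W$ be $V$ with each entry divided by $\nu_a$. For $J\subset\{1,\ldots,r\}$, let $V_J$ and $W_J$ be the corresponding matrices with rows $(a,l_J)$ and columns $(s,l_{J^c})$. Then*

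$$\langle T_{r+2}(F),\Pi_{(1)}V\rangle^2\le\mathrm{tr}(M_F\Pi\nu\Pi)\sum_Jr^{|J|}\langle T_{2r+2-2|J|}(F),V_J^{\mathrm T}W_J\rangle .$$

*Proof.* By using $P_\rho F$ and letting $\rho\uparrow1$, we may assume that $F$ is smooth. Write $\xi=r^{-1/2}(g_1+\cdots+g_r)$ with independent standard normal vectors $g_j$, and let $D=\nabla^2F(\xi)\ge0$. Let $c_a=\nu_a^{1/2}\Pi e_a$, where $e_a$ is the $a$th basis vector. Let $w_a$ have $s$th entry

$$\nu_a^{-1/2}\sum_{l_1,\ldots,l_r}V_{asl_1\cdots l_r}\prod_j(g_j)_{l_j}.$$

The Cauchy–Schwarz inequality gives

$$\Big(\sum_aE\,c_a^{\mathrm T}Dw_a\Big)^2\le\Big(\sum_aE\,c_a^{\mathrm T}Dc_a\Big)\Big(\sum_aE\,w_a^{\mathrm T}Dw_a\Big).$$

By integration by parts, the sum on the left is $r^{-r/2}\langle T_{r+2}(F),\Pi_{(1)}V\rangle$. The first factor on the right is $\mathrm{tr}(M_F\Pi\nu\Pi)$. In the second, expand each $g_jg_j^{\mathrm T}$ as $I+H_2(g_j)$. The term that selects $I$ exactly for $j\in J$ is $r^{|J|-r}\langle T_{2r+2-2|J|}(F),V_J^{\mathrm T}W_J\rangle$. ∎

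For a tensor $V$ of order three, let $S_1(V)$ be the matrix with entries $\sum_{j,k}V_{ijk}V_{i'jk}$, and define $S_2(V)$ and $S_3(V)$ similarly. Call $V$ *adapted* if $S_i(V)\le\nu^2$ for $i=1,2,3$. In that case $\|V\|\le\|\nu\|$.

LEMMA S2. *Let $V$ be adapted, with $V_{asl}=0$ unless $\nu_s\le\kappa\nu_a$. The array $(V_{asl}/\nu_a)$ has operator norm at most $1$ as a matrix with rows $a$, and at most $\kappa$ as a matrix with rows $(a,l)$. Moreover,*

$$\langle T_3(F),\Pi_{(1)}V\rangle^2\le5(1+\kappa)\,\mathrm{tr}(M_F\Pi\nu\Pi)\,\|F\|_2\|\nu\| .$$

*Proof.* The first bound restates $S_1(V)\le\nu^2$. Similarly, $(V_{asl}/\nu_s)$ is a contraction as a matrix with columns $s$. By the support condition,

$$V_{asl}/\nu_a=\kappa\,(V_{asl}/\nu_s)\exp\{-|\log\nu_s-\log(\kappa\nu_a)|\}.$$

The function $e^{-|u|}$ is the characteristic function of the Cauchy law. The right side is therefore $\kappa$ times an average of matrices, each obtained by multiplying that contraction on both sides by diagonal unitary matrices. This proves the second bound. The last assertion follows from Lemma S1 with $r=1$ and $\|V_J^{\mathrm T}W_J\|\le\|V\|\,\|W_J\|_{\rm op}$. ∎

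Lemma S2 bounds a third-order coefficient by the square root of a second-order one. The next two lemmas give almost linear bounds, first when one index has a much smaller scale than the other two, and then when two indices have comparable scales.

LEMMA S3. *Let $V$ be adapted and symmetric in its first two indices, with $V_{ijz}=0$ unless $\nu_z\le\kappa\min(\nu_i,\nu_j)$, where $\kappa\le1$. For all integers $q\ge1$ and all $\lambda\ge1$,*

$$|\langle T_3(F),\Pi_{(1)}\Pi_{(2)}V\rangle|\le\lambda\,\mathrm{tr}(M_F\Pi\nu\Pi)+C_q(\lambda^{-q}+\kappa)\|F\|_2\|\nu\| .$$

*Proof.* Let $N_z$ be the symmetric matrix $(V_{ijz})_{i,j}$, and define

$$K_r(x,z_1,\ldots,z_r,a)=(N_{z_1}\nu^{-1}N_{z_2}\cdots\nu^{-1}N_{z_r})_{xa}.$$

Since $\sum_zN_z^2\le\nu^2$, we have $\|K_{r+1}\|\le\|K_r\|\le\|\nu\|$. Let $W_r$ be $K_r$ with each entry divided by $\nu_a$.

Split the indices of $W_r$ into rows and columns, with $a$ and $z_r$ on opposite sides. We claim that the resulting matrix has operator norm at most $\kappa^j$, where $j$ is the number of changes of side along $x,z_1,\ldots,z_r$. For $r=1$ this is Lemma S2. For $r>1$,

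$$W_r(x,z_1,\ldots,z_r,a)=\sum_bW_{r-1}(x,z_1,\ldots,z_{r-1},b)\,W_1(b,z_r,a).$$

After transposing if necessary, assume that $z_{r-1}$ is a row index. Regard $b$ as a column index of $W_{r-1}$ and a row index of $W_1$. The display is then the matrix product $(W_{r-1}\otimes I)(I\otimes W_1)$. The induction hypothesis applies to the first factor. By Lemma S2, the second has norm at most $1$ if $z_r$ is a row index and at most $\kappa$ otherwise. This proves the claim.

Put $\tau_0=\mathrm{tr}(M_F\Pi\nu\Pi)$. For $r\ge1$, let $\tau_r$ be the inner product of $T_{r+2}(F)$ with $K_r$ after $\Pi$ has been applied to both $x$ and $a$. Apply Lemma S1 to $K_r$ with $\Pi$ applied to $x$, taking $s=z_r$ and $(l_1,\ldots,l_r)=(x,z_1,\ldots,z_{r-1})$. The term $J=\emptyset$ is $\tau_{2r}$, because the $N_z$ are symmetric. Every other $J$ produces at least one change of side. Hence

$$\tau_r^2\le\tau_0\,(|\tau_{2r}|+C_r\kappa\|F\|_2\|\nu\|),\qquad|\tau_r|\le C_r\|F\|_2\|\nu\| .$$

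With $t_r=\lambda^{-r}|\tau_r|$, the first inequality gives

$$2t_r\le\tau_0+t_{2r}+C_r\lambda^{-2}\kappa\|F\|_2\|\nu\| .$$

Iterate along $r=1,2,4,\ldots$ until $r\ge q+1$, and then use the second inequality. We obtain $t_1\le\tau_0+C_q(\lambda^{-q-1}+\lambda^{-2}\kappa)\|F\|_2\|\nu\|$. Multiplying by $\lambda$ completes the proof. ∎

LEMMA S4. *Let $V$ be adapted and symmetric in its first two indices, with $V_{ijz}=0$ unless $\omega^{-1}\le\nu_i/\nu_j\le\omega$, where $\omega>1$. For all integers $q\ge1$ and all $\lambda\ge1$,*

$$|\langle T_3(F),\Pi_{(1)}\Pi_{(2)}\Pi_{(3)}V\rangle|\le C_q\omega^2\{\lambda\,\mathrm{tr}(M_F\Pi\nu\Pi)+\lambda^{-q}\|F\|_2\|\nu\|\}.$$

*Proof.* Let $N_z$ be the slices of $\Pi_{(3)}V$ and put $N=\sum_z\xi_zN_z$, so that $E(N^2)\le\nu^2$. Let $D=\nabla^2P_{1/2}F(\xi)\ge0$. Then $E(D)=M_F/4$ and $E\|D\|^2\le\|F\|_2^2$. The inner product to be bounded is $8E\{\mathrm{tr}(D\Pi N\Pi)\}$.

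Let $Q_s$ be the spectral projection of $\nu$ for $[\omega^s,\omega^{s+1})$, $s\in\mathbb Z$. The matrix $N$ is block tridiagonal, so

$$N=\sum_s(Q_s+Q_{s+1})N(Q_s+Q_{s+1})-\sum_sQ_sNQ_s .$$

Separating even and odd $s$ in the first sum expresses $N$ as a signed sum of three block-diagonal matrices. For any of their blocks $QNQ$, put $\sigma=\|Q\nu\|_{\rm op}$. Then $E\{(QNQ)^2\}\le\sigma^2Q$ and $\sigma Q\le\omega^2Q\nu$.

The matrix Khintchine inequality (Buchholz, 2001) states that a centred Gaussian symmetric matrix $N'$ satisfies $E\,\mathrm{tr}(N'^{\,2k})\le(2k-1)!!\,\mathrm{tr}[\{E(N'^{\,2})\}^k]$. Combining it with $|t|\le\lambda\sigma+|t|^{q+1}/(\lambda\sigma)^q$ gives

$$\pm QNQ\le\lambda\omega^2Q\nu+Y_Q,\qquad E\|Y_Q\|^2\le C_q\lambda^{-2q}\omega^4\|Q\nu\|^2,$$

where $Y_Q=|QNQ|^{q+1}/(\lambda\sigma)^q$. Blocks in the same family are orthogonal. Summing therefore gives $\pm N\le3\lambda\omega^2\nu+Y$ with $E\|Y\|^2\le C_q\lambda^{-2q}\omega^4\|\nu\|^2$. Pair this inequality with $\Pi D\Pi\ge0$ and take expectations. ∎

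### S2. Approximation of the third Hermite tensor

Write $\Pi^\perp=I-\Pi$.

LEMMA S5. *For $\delta\in(0,1)$ there is $s_\delta<\infty$ such that, for any matrices $M,\nu\ge0$, some orthogonal projection $\Pi$ and matrix $Y_0$ satisfy*

$$\|\Pi^\perp M\Pi^\perp\|\le\delta\|\nu\|,\qquad0\le Y_0\le s_\delta M,\qquad\|\Pi\nu\Pi-Y_0\|\le5\delta^{1/2}\|\nu\| .$$

*Proof.* Let $f(s)=\|(\nu-sM)_+\|^2\le\|\nu\|^2$, and let $Q_s$ project onto the positive eigenspace of $\nu-sM$. If $B$ is symmetric, $Q$ is a projection and $QBQ\ge0$, then $\|QBQ\|^2=\langle B,QBQ\rangle\le\|B_+\|\,\|QBQ\|$. Therefore

$$f(s/2)\ge\|(\nu-sM)_++(s/2)Q_sMQ_s\|^2\ge f(s)+s^2\|Q_sMQ_s\|^2/4 .$$

Sum over $s=2,4,\ldots,2^k$ with $k=\lceil4/\delta^2\rceil$. One of these values satisfies $s\|Q_sMQ_s\|\le\delta\|\nu\|$. Take $\Pi=I-Q_s$. Then

$$\Pi\nu\Pi\le s\Pi M\Pi\le2sM+Y',\qquad Y'=2sQ_sMQ_s .$$

By the factorization lemma of Douglas (1966), there are contractions $C_1$ and $C_2$ with $(\Pi\nu\Pi)^{1/2}=(2sM)^{1/2}C_1+Y'^{1/2}C_2$. Put $Y_0=(2sM)^{1/2}C_1C_1^{\mathrm T}(2sM)^{1/2}\le2^{k+1}M$. Hölder's inequality for Schatten norms gives

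$$\|\Pi\nu\Pi-Y_0\|\le2(\|\nu\|\,\|Y'\|)^{1/2}+\|Y'\|\le5\delta^{1/2}\|\nu\|.\qquad∎$$

The following proposition has an error term that may depend arbitrarily on its main constant. This device, and the pigeonhole argument that provides it, are borrowed from the strong regularity lemma of Alon et al. (2000).

PROPOSITION S1. *Fix $\eta\in(0,1)$, an integer $q\ge1$ and positive numbers $\epsilon_1,\epsilon_2,\ldots$. There is $B_*<\infty$, independent of the dimension, with the following property. For every convex $G$ with $\|G\|_2=1$, there are a positive integer $B\le B_*$, a tensor $U$ and a matrix $Y$ such that*

$$\|T_3(G)-U\|\le\eta,\qquad\|Y\|\le B,\qquad0\le Y\le B_*M_G, \tag{S1}$$

*and, for all square-integrable convex $F$ and all $\lambda\ge1$,*

$$|\langle T_3(F),U\rangle|\le\lambda\,\mathrm{tr}(M_FY)+(B\lambda^{-q}+\lambda\epsilon_B)\|F\|_2 . \tag{S2}$$

*Proof.* Write $T=T_3(G)$, so that $\|T\|\le3$. Fix an integer $N\ge(60/\eta)^2$ and put $\nu_*=(1+81N)^{1/2}$. We use parameters

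$$\omega_1=1,\qquad\kappa_r\le1/(4\omega_r),\qquad\omega_{r+1}=2/\kappa_r\qquad(r=1,\ldots,N),$$

and $\delta\in(0,1)$. They are chosen in Step 4, independently of $G$.

*Step 1: choice of $\nu$.* Let $\chi(t)=\min\{1,(2-t)_+\}$. For positive $x,y,z$, let $g(x,y,z)$ be their median divided by their minimum. Put $\beta_r(x,y)=\chi\{\max(x/y,y/x)/(2\omega_r)\}$ and

$$f_r=\chi(g/\omega_r),\qquad f_r'=\frac{f_r\,\beta_r(x,y)}{\max\{1,\beta_r(x,y)+\beta_r(x,z)+\beta_r(y,z)\}},\qquad f_r''=1-\chi\{\kappa_r\min(x,y)/z\}.$$

These $3N$ functions are continuous and take values in $[0,1]$. For each such $f$, let $f[T]$ have entries $f(\nu_i,\nu_j,\nu_k)T_{ijk}$ in an eigenbasis of $\nu$. This tensor depends continuously on $\nu$, as is seen by approximating $f$ by polynomials on compact sets. The map

$$\nu^2\longmapsto p^{-1}I+\sum_f\sum_{i=1}^3S_i(f[T])$$

sends the compact convex set $\{H:H\ge p^{-1}I,\ \mathrm{tr}\,H\le\nu_*^2\}$ continuously into itself. By Brouwer's theorem it has a fixed point. For this $\nu$ we have $\|\nu\|\le\nu_*$, and every $f[T]$ is adapted.

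*Step 2: decomposition.* For a given $r$, put $V^0=f_r[T]$ and $V^3=f_r''[T]$. Let $V^1$ and $V^2$ be the permutations of $V^3$ that place its small-scale index first and second, respectively. The tensor $V^0$ is the sum of three permutations of $f_r'[T]$, because at least one of the three values of $\beta_r$ is one wherever $f_r\ne0$.

The four pieces have disjoint supports. The remainder $\Delta=T-\sum_{\alpha=0}^3V^\alpha$ is bounded entrywise by $|T|$ and is supported where $\omega_r<g<\omega_{r+1}$. These regions are disjoint for different $r$, so we can choose $r$ with $\|\Delta\|\le3N^{-1/2}\le\eta/20$.

Apply Lemma S5 to $M_G$ and $\nu$, obtaining $\Pi$ and $Y_0$. Define

$$U=\Pi_{(1)}\Pi_{(2)}\Pi_{(3)}V^0+\Pi_{(2)}\Pi_{(3)}V^1+\Pi_{(1)}\Pi_{(3)}V^2+\Pi_{(1)}\Pi_{(2)}V^3 .$$

*Step 3: the projections remove little.* Let $i\in\{1,2,3\}$ and $\alpha\ne i$. If $\alpha\ge1$, then on the support of $V^\alpha$ the eigenvalue at position $\alpha$ is at most that at position $i$. On the support of $f_r'$, the variables $x$ and $y$ differ by a factor of at most $4\omega_r$, and both are at most $8\omega_r^2z$. Thus Lemma S2, with position $i$ in the role of $a$ and $\kappa=8\omega_r^2$, applies to $V^\alpha$ when $\alpha\ge1$ and to each of the three summands of $V^0$. Since $\mathrm{tr}(M_G\Pi^\perp\nu\Pi^\perp)\le\delta\nu_*^2$, it gives

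$$|\langle T,\Pi^\perp_{(i)}V^\alpha\rangle|\le C\omega_r\delta^{1/2}\nu_*^{3/2}. \tag{S3}$$

Next let $\alpha'\ne\alpha$. Contracting $V^{\alpha'}$ with $V^\alpha$ over the two positions other than $i$ gives a matrix $\nu K\nu$. Both tensors are adapted, so $\|K\|_{\rm op}\le1$.

Changing one argument by a factor $t$ changes $g$, and the ratio of any two arguments, by a factor of at most $t$. Hence $K_{jk}=0$ unless $\nu_j$ and $\nu_k$ differ by a factor of at least $1/(2\omega_r\kappa_r)$. The rows and columns of $K$ and $\Pi^\perp$ have length at most one, so

$$|\langle V^{\alpha'},\Pi^\perp_{(i)}V^\alpha\rangle|\le2\omega_r\kappa_r\sum_{j,k}(\nu_j^2+\nu_k^2)|K_{jk}\Pi^\perp_{jk}|\le4\omega_r\kappa_r\nu_*^2. \tag{S4}$$

Substitute $V^\alpha=T-\Delta-\sum_{\alpha'\ne\alpha}V^{\alpha'}$ in the first argument of $\|\Pi^\perp_{(i)}V^\alpha\|^2=\langle V^\alpha,\Pi^\perp_{(i)}V^\alpha\rangle$. By (S3) and (S4),

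$$\|\Pi^\perp_{(i)}V^\alpha\|\le\|\Delta\|+e_r^{1/2},\qquad e_r=C\omega_r\delta^{1/2}\nu_*^{3/2}+12\omega_r\kappa_r\nu_*^2 .$$

The definition of $U$ contains nine projections, and so $\|T-U\|\le\eta/2+9e_r^{1/2}$.

*Step 4: choice of parameters.* Apply Lemma S4 to $f_r'[T]$ and Lemma S3 to $V^3$. For a constant $b_r$ depending only on $q$, $\omega_r$ and $\nu_*$,

$$|\langle T_3(F),U\rangle|\le b_r\{\lambda\,\mathrm{tr}(M_F\Pi\nu\Pi)+\lambda^{-q}\|F\|_2\}+C_q\kappa_r\nu_*\|F\|_2 .$$

Put $Y=b_rY_0$ and $B=B_r=\lceil6b_r\nu_*\rceil$, so that $\|Y\|\le B$. Replacing $\Pi\nu\Pi$ by $Y_0$ in the display costs at most $10b_r\delta^{1/2}\nu_*\lambda\|F\|_2$.

The integer $B_r$ does not depend on $\kappa_r$ or $\delta$. We can therefore choose $\kappa_1,\ldots,\kappa_N$ successively, and then $\delta$, so that for every $r\le N$,

$$e_r\le(\eta/18)^2,\qquad C_q\kappa_r\nu_*+10b_r\delta^{1/2}\nu_*\le\epsilon_{B_r}.$$

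Then (S1) and (S2) hold with $B_*=\max_r\max(B_r,b_rs_\delta)$. ∎

### S3. Proof of Theorem 1

Consider sequences of centred convex functions with $\|F\|_2,\|G\|_2\le1$, and put $c_k=\langle T_k(F),T_k(G)\rangle$. It suffices to show that $c_2\to0$ implies $c_k\to0$ for every $k\ge2$. We assume that $c_2,\ldots,c_{m+1}\to0$ for some $m\ge1$ and prove that $c_{m+2}\to0$.

For $x\in\mathbb R^p$, define the convex function $F_x(z)=F\{(x+z)/\surd2\}$, and define $G_x$ similarly. Then $E\|F_\xi\|_2^2\le1$ and $E\|G_\xi\|_2^2\le1$. For a square-integrable function $S(x)$ whose values are tensors of order $k$, Hermite expansion in $x$ gives

$$E\langle T_k(F_{\xi_\rho}),S(\xi)\rangle=\sum_{j\ge0}s_j\rho^j,\qquad\sum_j|s_j|\le\{k!\,E\|S(\xi)\|^2\}^{1/2}. \tag{S5}$$

The $j$th Hermite tensor of $x\mapsto T_k(F_x)$ is $2^{-(k+j)/2}T_{k+j}(F)$. Thus, when $S(x)=T_k(G_x)$,

$$s_j=2^{-k-j}c_{k+j}/j!. \tag{S6}$$

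In particular, the induction hypothesis gives

$$E\,\mathrm{tr}\{T_2(F_{\xi_\rho})T_2(G_\xi)\}\le2\rho^m+o(1). \tag{S7}$$

Fix $\eta\in(0,1)$. For each positive integer $B$, choose $\epsilon_B>0$ so that every power series $u(\rho)=\sum u_j\rho^j$ satisfying

$$\sum_j|u_j|\le9,\qquad|u(\rho)|\le3B\rho^{m-1/2}+\epsilon_B\rho^{-1/2}\quad(0<\rho<1) \tag{S8}$$

has $|u_{m-1}|\le\eta/B^2$. Such a choice is possible. Otherwise a coefficientwise limit would be $O(\rho^{m-1/2})$ at zero and have a nonzero coefficient of order $m-1$.

Apply Proposition S1, with $q=2m$ and these $\epsilon_B$, to $G_x/\|G_x\|_2$. Multiply the resulting tensor and matrix by $\|G_x\|_2$ to obtain $U(x)$ and $Y(x)$, and denote the integer by $B(x)$. If $G_x=0$, take $U(x)=0$, $Y(x)=0$ and $B(x)=1$. The choices can be made measurably, for example lexicographically, because (S1) and (S2) are closed conditions with compact sets of solutions. For each $B\le B_*$, put

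$$y(\rho)=E[1_{\{B(\xi)=B\}}\mathrm{tr}\{T_2(F_{\xi_\rho})Y(\xi)\}],\qquad u(\rho)=E\{1_{\{B(\xi)=B\}}\langle T_3(F_{\xi_\rho}),U(\xi)\rangle\}.$$

By (S5), their coefficients have absolute sums at most $2B$ and $9$, respectively. From any subsequence, extract a further one along which all coefficients converge for all $B\le B_*$. Denote the limiting series by $\bar y$ and $\bar u$.

By (S1) and (S7), $0\le\bar y(\rho)\le2B_*\rho^m$. The coefficients of $\bar y$ of order less than $m$ therefore vanish. It follows that

$$\bar y(\rho)\le2B\rho^m,$$

a bound that no longer involves $B_*$.

Now apply (S2) to $F_{\xi_\rho}$ with $\lambda=\rho^{-1/2}$, and take expectations over the event $B(\xi)=B$. Since $E(\|F_{\xi_\rho}\|_2\|G_\xi\|_2)\le1$, the series $\bar u$ satisfies (S8). Hence $|\bar u_{m-1}|\le\eta/B^2$.

Summing over $B$, the coefficient of $\rho^{m-1}$ in $E\langle T_3(F_{\xi_\rho}),U(\xi)\rangle$ is at most $2\eta+o(1)$ in absolute value. By (S1) and (S5), replacing $U(\xi)$ by $T_3(G_\xi)$ changes this coefficient by at most $3\eta$. Equation (S6) then gives

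$$\limsup|c_{m+2}|\le5\cdot2^{m+2}(m-1)!\,\eta .$$

As $\eta$ is arbitrary, the induction is complete. ∎

### S4. Proofs of Theorem 2 and Corollary 1

We first show that orthogonality to $\Lambda_G$ is preserved when $G$ is transformed.

LEMMA S6. *Let $G_1,\ldots,G_s$ satisfy Condition 1. Let $W\ge0$ satisfy $\|W\|=O(1)$ and $\mathrm{tr}(W\Lambda_{G_j})\to0$ for all $j$. If $\psi$ is a fixed smooth function with bounded gradient and $H=\psi(G_1,\ldots,G_s)$, then $\mathrm{tr}(W\Lambda_H)\to0$.*

*Proof.* Assume that $\|W\|\le1$, and let $G$ be one of the $G_j$.

Suppose first that unit vectors $u$ satisfy $u^{\mathrm T}\Lambda_Gu\to0$. Write $\xi=\tau u+\xi'$ with $\tau=u^{\mathrm T}\xi$. We show that

$$E|G-E(G\mid\xi')|\to0. \tag{S9}$$

Put $h=E(G\mid\xi')$ and $a=E(\tau G\mid\xi')$. Both are bounded in $L^2$, and $E(a)=u^{\mathrm T}m_G\to0$. Apply the Gaussian inequality $E|f-Ef|\le CE|f'|$ twice in the variable $\tau$. The second derivative of $G$ in that variable is a nonnegative measure, so

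$$E|G-h-\tau a|\le Cu^{\mathrm T}M_Gu\to0 .$$

Along a subsequence, $(h,a)$ converges in law to some $(\bar h,\bar a)$ with $E(\bar a)=0$, and $G(tu+\xi')-h-ta\to0$ in $L^1$ for almost every real $t$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $t\mapsto E\exp[-\{G(tu+\xi')-c\}_+]$ is log-concave for each $c$. The same is then true of the continuous function

$$\ell_c(t)=E\exp\{-(\bar h+t\bar a-c)_+\}.$$

If $\bar a$ is not almost surely zero, it takes both signs with positive probability. In that case $\log\ell_c$ is concave and bounded below on $\mathbb R$, and so is constant. Letting $t\to\infty$ gives $\ell_c(0)\le\mathrm{pr}(\bar a\le0)<1$. This is impossible, since $\ell_c(0)\to1$ as $c\to\infty$. Hence $a\to0$ in $L^1$, which proves (S9).

Now write $W=\int_0^1\Pi_t\,dt$, where $\Pi_t$ is the spectral projection of $W$ for $(t,\infty)$. Its rank is at most $t^{-2}$, and every unit vector $u$ in its range satisfies $uu^{\mathrm T}\le W/t$. Conditional expectations contract $L^1$, so applying (S9) along an orthonormal basis of that range gives

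$$d_t=E|G-E(G\mid\Pi_t^\perp\xi)|\to0$$

for each $t>0$. The $d_t$ are uniformly bounded. By convexity and Jensen's inequality,

$$\xi^{\mathrm T}\Pi_t\nabla G(\xi)\ge G(\xi)-G(\Pi_t^\perp\xi)\ge G(\xi)-E(G\mid\Pi_t^\perp\xi).$$

Integration by parts gives $E(\xi^{\mathrm T}W\nabla G)=\mathrm{tr}(WM_G)$. Therefore

$$E|\xi^{\mathrm T}W\nabla G|\le\mathrm{tr}(WM_G)+2\int_0^1d_t\,dt\to0 .$$

By the chain rule, $\mathrm{tr}(WM_H)=E(\xi^{\mathrm T}W\nabla H)\to0$.

Finally, let $u$ be a unit vector in the range of $\Pi_t$, and put $h_j=E(G_j\mid\xi')$. By (S9), $H-\psi(h_1,\ldots,h_s)$ tends to zero in $L^1$, and it is bounded in $L^2$. Hence $u^{\mathrm T}m_H=E[\tau\{H-\psi(h_1,\ldots,h_s)\}]\to0$. It follows that $m_H^{\mathrm T}Wm_H=\int_0^1\|\Pi_tm_H\|^2dt\to0$. ∎

*Proof of Theorem* 2(i). Let $\phi$ and $\psi$ be smooth, convex, Lipschitz and nondecreasing in each coordinate. Then $H=\phi(F)$ and $H'=\psi(G)$ satisfy Condition 1, and $H$ satisfies Condition 2. Apply Lemma S6 first to $G$ with $W=\Lambda_{F_i}$, and then to $F$ with $W=\Lambda_{H'}$. We obtain

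$$\mathrm{tr}(M_HM_{H'})+(m_H^{\mathrm T}m_{H'})^2\le\mathrm{tr}(\Lambda_H\Lambda_{H'})\to0 .$$

By Theorem 1, each term in the Hermite expansion of $\mathrm{cov}(H,H')$ tends to zero. Stability of $H$ and the Cauchy–Schwarz inequality control the tail of the expansion, so $\mathrm{cov}(H,H')\to0$.

Every smooth compactly supported function is a difference of two functions of the above type, as is seen by adding a large multiple of $\sum_i\log(1+e^{y_i})$. Tightness extends the conclusion to bounded continuous functions. ∎

*Proof of Theorem* 2(ii). It suffices to take $r=s=1$. Let $\psi'(t)=\pi/2+\arctan t$, and let $H$ be either $G$ or $\psi(G)$. Both choices satisfy Condition 1.

By Condition 2, $F$ is asymptotically approximated in $L^2$ by polynomials of bounded degree. These are bounded in $L^4$ by hypercontractivity. Hence $F^2$, and therefore $FH$, is uniformly integrable, and asymptotic independence gives $\mathrm{cov}(F,H)\to0$.

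Following Hu (1997), consider $c(\rho)=\sum_{k\ge2}\rho^k\langle T_k(F),T_k(H)\rangle/k!$. It satisfies $c(0)=c'(0)=0$ and

$$c''(\rho)=\rho^{-2}E\,\mathrm{tr}(\nabla^2P_{\surd\rho}F\ \nabla^2P_{\surd\rho}H)\ge0 .$$

Thus $0\le c(\rho)\le c(1)=\mathrm{cov}(F,H)-m_F^{\mathrm T}m_H\to0$. The coefficients of $c$ are bounded, and every coefficientwise limit vanishes on $(0,1)$. Consequently $\mathrm{tr}(M_FM_H)\to0$.

For smooth $G$, the chain rule and the Cauchy–Schwarz inequality give

$$M_{\psi(G)}\ge E\{\nabla G\nabla G^{\mathrm T}/(1+G^2)\}\ge m_Gm_G^{\mathrm T}/E(1+G^2).$$

The inequality between the outer terms extends to general $G$ through $P_\rho G$. The two choices of $H$ now show that $\mathrm{tr}(M_F\Lambda_G)\to0$. Since $\|m_F\|\to0$, the result follows. ∎

*Proof of Corollary* 1. Suppose that $\|M_F\|\to0$ along a subsequence. Since $m_F=0$, Theorem 1 with $G=F$ and Condition 2 give $\mathrm{var}(F)\to0$, a contradiction. The centred quadratic form is even, satisfies Conditions 1 and 2, and has matrix $2M_F=2\Lambda_F$. Theorem 2 therefore gives the same criterion for it as for $F$. ∎

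### S5. Proof of Theorem 3

Fix $\rho\in(0,1)$ and one of the sets $A$. Constants in this section may depend on $\rho$ and on the lower bound for $\mathrm{pr}(A)$. Put $h=P_\rho1_A$ and $F=-\log h$, which is convex by Prékopa's theorem.

Let $\mathcal E$ be the event $\rho x+(1-\rho^2)^{1/2}\zeta\in A$, which has probability $h(x)$. With $b=\rho/(1-\rho^2)^{1/2}$,

$$\nabla F(x)=-bE(\zeta\mid\mathcal E),\qquad\nabla^2F(x)=b^2\{I-\mathrm{cov}(\zeta\mid\mathcal E)\}.$$

Jensen's inequality, applied to exponentials of linear and quadratic forms in $\zeta$, gives

$$\|E(\zeta\mid\mathcal E)\|^2\le2F,\qquad\|E(\zeta\zeta^{\mathrm T}-I\mid\mathcal E)\|\le C(1+F).$$

Thus $F^{1/2}$ is Lipschitz, and $S=\nabla^2F+\nabla F\nabla F^{\mathrm T}$ satisfies $\|S\|\le C(1+F)$. Because $E(e^{-F})=\mathrm{pr}(A)$ is bounded below, Gaussian concentration bounds all moments of $F$. Hence $F$ satisfies Conditions 1 and 2.

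We next compare $\Lambda_F$ with $\Lambda_A$, using a calculation for the Föllmer process as in Eldan & Mikulincer (2020). Let $(B_t)$ be a standard Brownian motion, and put

$$h_t(y)=\mathrm{pr}(B_1\in A\mid B_t=y),\qquad v_t=\nabla\log h_t(B_t),\qquad Q_t=-\nabla^2\log h_t(B_t).$$

As above, $0\le Q_t\le I/(1-t)$. Also $\Lambda_A=Q_0+v_0v_0^{\mathrm T}$.

Condition on $B_1\in A$. Then $v_t=\nabla h_t/h_t$ and $v_tv_t^{\mathrm T}-Q_t=\nabla^2h_t/h_t$ are martingales for $t<1$, and $v_t$ has quadratic variation $Q_t^2\,dt$. Under this law, $q(t)=E(Q_t)$ therefore satisfies

$$q(t)=Q_0+\mathrm{cov}(v_t),\qquad q'(t)=E(Q_t^2)\le q(t)/(1-t).$$

Hence $q(t)\le Q_0/(1-t)$. Taking $t=\rho^2$ gives $E(hS)\le C\Lambda_A$ under the original law. For every $\delta\in(0,1)$, it follows that

$$\Lambda_F\le E(S)\le C\delta^{-1}\Lambda_A+E(S1_{\{h<\delta\}}).$$

The norm of the last term tends to zero with $\delta$, uniformly in $n$. Thus, for $W\ge0$ with bounded norm, $\mathrm{tr}(W\Lambda_A)\to0$ implies $\mathrm{tr}(W\Lambda_F)\to0$.

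Put $F_i=-\log P_\rho1_{A_i}$. The Jensen bounds also show that $\|\Lambda_{A_i}\|=O(1)$. Using the last implication twice gives $\mathrm{tr}(\Lambda_{F_i}\Lambda_{F_j})\to0$ for $i\ne j$. By Theorem 2,

$$E\Big(\prod_{i=1}^rP_\rho1_{A_i}\Big)-\prod_{i=1}^r\mathrm{pr}(A_i)\to0 .$$

Let $J=\prod_{i\ge2}1_{A_i}$, which satisfies Condition 2. Since $P_\rho$ is self-adjoint, the expectation above differs from $\mathrm{pr}(A_1\cap\cdots\cap A_r)$ by at most

$$\sum_{i\ge2}\|P_\rho1_{A_i}-1_{A_i}\|_2+\|P_\rho J-J\|_2 .$$

Letting $n\to\infty$ and then $\rho\uparrow1$ proves the first assertion.

For the converse, (1) gives

$$\mathrm{pr}\Big(\bigcap_kA_k\Big)\ge\mathrm{pr}(A_i\cap A_j)\prod_{k\ne i,j}\mathrm{pr}(A_k)\ge\prod_k\mathrm{pr}(A_k).$$

Hence $\mathrm{pr}(A_i\cap A_j)-\mathrm{pr}(A_i)\mathrm{pr}(A_j)\to0$. In an eigenbasis of $\Lambda_{A_i}$, the quantity $w$ in (2) equals $\mathrm{pr}(A_i)\mathrm{pr}(A_j)\,\mathrm{tr}(\Lambda_{A_i}\Lambda_{A_j})/2$. Inequality (2) shows that it tends to zero. ∎
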